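# The price of learning output kernels from incomplete outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely a learning method can approach the risk of the best output kernel when each of $m$ outputs is observed at its own subset of the inputs. The setting is fixed-design regression from $N$ observations, with independent Gaussian noise of known variance $\sigma^2$ and summed squared error. For $m\ge2$ and $N\ge\max(m^2,6)$, we show that the minimax regret, in the worst case over input kernels and observation patterns, is of order $\sigma^2m^2\log(eN/m^2)$. The upper bound needs no assumption on the signal and extends to every polynomially parametrized family of kernels. The lower bound shows that the constant regret known for one regularization parameter already fails for two.

We then show that this rate is out of reach for efficient methods, assuming that pseudorandom functions can be computed by formulas of polynomial size. For any $\gamma>0$, no polynomial-time estimator guarantees regret $\sigma^2\,\mathrm{poly}(m)\,N^{1-\gamma}$ for all patterns, whether or not it returns a kernel. Under the same assumption, there are problems where a kernel found by exhaustive search predicts a missing output almost perfectly, while no efficient method does asymptotically better than predicting zero.

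## 1. Introduction

Multi-task learning and collaborative filtering both require estimating a vector-valued function whose components are observed at different inputs. A common model multiplies a scalar kernel on the inputs by a positive semidefinite matrix, the output kernel, which determines how the components share information. Dinuzzo et al. (2011) proposed learning this matrix over the whole cone and showed that their objective is invex. Later works treated missing outputs, other losses and other penalties (Dinuzzo, 2013; Ciliberto et al., 2015; Jawanpuria et al., 2015), as well as learned input kernels (Sindhwani et al., 2013).

Solving such an optimization problem globally does not guarantee that the learned kernel predicts as well as the best one. We study whether any method can give that guarantee, and at what cost.

For a single output, only the regularization parameter has to be chosen. Building on Kneip (1994), Bellec & Yang (2020) showed that this costs $O(\sigma^2)$, regardless of the sample size, the kernel and the tuning grid. For several outputs, Solnon et al. (2012) proved oracle inequalities for families of output kernels that have polynomial cardinality or are jointly diagonalizable. Their results are stated for a common design, and they also estimate the noise covariance. Optimal rates are known for finite families of affine estimators (Bellec, 2018; Peng, 2026), but applying them to a grid of kernels gives bounds that depend on the size of the signal.

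On the computational side, Hardt et al. (2014) gave hardness results for matrix completion algorithms that must return a low-rank matrix. Hazan et al. (2015) showed that, under a regularity condition, prediction from incomplete data becomes tractable if the learner need not recover the low-rank structure. A barrier to prediction must therefore cover methods that never return a kernel.

This paper makes four contributions. First, we prove an oracle inequality with leading constant one for any polynomially parametrized family of kernels, with a remainder independent of all norms and condition numbers (Theorem 3.4). Second, we show that it is optimal in the worst case for output kernels with any rank bound $r\ge2$, and for sums of two or more kernels (Theorem 4.2 and Corollary 4.3). Third, under standard cryptographic assumptions, we prove that efficient estimators suffer regret almost linear in $N$ on some patterns, for any efficiently computable nonsingular input kernel matrices (Theorem 5.2). Finally, for the prediction of a missing output, we show under the first of these assumptions that efficient methods can lose the entire benefit of the best kernel (Theorem 5.4).

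## 2. Vector-valued regression with missing outputs

This section fixes the model and the performance criterion.

### 2.1. Observations and predictors

Let $\mathbb S_+^m$ be the cone of positive semidefinite matrices of order $m$. Vector norms are Euclidean, $e_j$ is a standard basis vector, and $c,C$ denote positive absolute constants.

There are $\ell$ inputs, with kernel matrix $\mathbf K\in\mathbb S_+^\ell$, and $m$ outputs. A *pattern* is a set $\Omega\subseteq\{1,\dots,\ell\}\times\{1,\dots,m\}$ of $N$ input-output pairs. We observe

$$y=f+\sigma\xi\in\mathbb R^\Omega,\qquad \xi\sim\mathcal N(0,\mathbf I),$$

where the signal $f$ is arbitrary. From now on $\sigma=1$. The general case follows by rescaling, which multiplies all risks by $\sigma^2$.

An output kernel $\mathbf L\in\mathbb S_+^m$ defines the Gram matrix

$$(\mathbf G_{\mathbf L})_{(i,s),(j,t)}=\mathbf K_{ij}\mathbf L_{st},\qquad (i,s),(j,t)\in\Omega.$$

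We absorb the regularization parameter into $\mathbf L$. Regularized least squares with Gram matrix $\mathbf G$ gives the fitted values $\mathbf Ay$, where $\mathbf A=\mathbf I-(\mathbf I+\mathbf G)^{-1}$. Its risk is

$$\mathcal R(\mathbf G,f):=\mathbb E\|\mathbf Ay-f\|^2=\|(\mathbf I+\mathbf G)^{-1}f\|^2+\operatorname{tr}\mathbf A^2.\tag{1}$$

### 2.2. Regret

**Definition 2.1** (Regret and price)**.** *The regret of an estimator $\hat f$ against a family $\mathcal G\subseteq\mathbb S_+^N$ at the signal $f$ is*

$$\mathbb E\|\hat f-f\|^2-\inf_{\mathbf G\in\mathcal G}\mathcal R(\mathbf G,f).$$

*The price $\mathcal P(\mathcal G)$ is the infimum over estimators of the supremum of the regret over $f\in\mathbb R^N$.*

The estimator $\hat f=y$ shows that $\mathcal P(\mathcal G)\le N$. Our main example is

$$\mathcal G_r(\mathbf K,\Omega)=\{\mathbf G_{\mathbf L}:\mathbf L\in\mathbb S_+^m,\ \operatorname{rank}\mathbf L\le r\},$$

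where $r=m$ gives the whole cone. Rates are expressed through

$$\phi(p,N)=\begin{cases}p\log(eN/p),&p\le N,\\ N,&p>N.\end{cases}$$

## 3. Competing with the best kernel

In this section, $\Theta\subseteq\mathbb R^p$ is any nonempty set, with $1\le p\le N$. The entries of $\mathbf G_\theta$ are polynomials in $\theta$ of degree at most $q$, where $q\ge1$, and $\mathbf G_\theta\in\mathbb S_+^N$ for $\theta\in\Theta$. Write $\mathbf R_\theta=(\mathbf I+\mathbf G_\theta)^{-1}$ and $\mathbf A_\theta=\mathbf I-\mathbf R_\theta$.

### 3.1. The estimator

We use $Q$-aggregation (Dai et al., 2012; Bellec, 2018). For a finitely supported probability measure $\mu$ on $\Theta$, let $\mathbf A_\mu=\int\mathbf A_\theta\,d\mu$ and

$$J(\mu)=\frac12\|y-\mathbf A_\mu y\|^2+\frac12\int\|y-\mathbf A_\theta y\|^2d\mu+2\operatorname{tr}\mathbf A_\mu.$$

The estimator is

$$\hat f=\mathbf A_{\hat\mu}y,\qquad\text{where}\quad J(\hat\mu)\le\inf_\mu J(\mu)+1.\tag{2}$$

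A measurable choice exists, because rational weights on a countable dense subset of $\Theta$ suffice. No claim of efficiency is made for (2).

### 3.2. Solutions of parametrized linear systems

We need two facts from algebraic geometry. The first is the two-group Bézout bound (Morgan & Sommese, 1987), and the second is due to Chardin (1989).

**Theorem 3.1.** *Consider $d+n$ polynomial equations in $(\theta,u)\in\mathbb C^d\times\mathbb C^n$, where the $i$-th has degree at most $a_i$ in $\theta$ and at most $b_i$ in $u$. The number of isolated solutions is at most the coefficient of $\alpha^d\beta^n$ in $\prod_i(a_i\alpha+b_i\beta)$.*

**Theorem 3.2.** *Let $X\subseteq\mathbb C^n$ be an irreducible variety of dimension $d$. The restrictions to $X$ of the polynomials of degree at most $k$ form a space of dimension at most $\deg(X)\binom{k+d}{d}$.*

The next lemma shows that the solutions of a parametrized linear system cannot correlate much with independent noise. Bounding a supremum by a high moment and a dimension count is an idea of Barvinok (2002). Related algebraic arguments bound covering numbers (Zhang & Kileel, 2023) and the complexity of tuning regularization across problem instances (Balcan et al., 2022).

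**Lemma 3.3.** *Let $\mathbf M(\theta)$ be an $n\times n$ matrix of real polynomials of degree at most $q$ in $p\le n/2$ variables, invertible on $\Theta$. Let $b\in\mathbb R^n$, let $T:\mathbb R^n\to\mathbb R^N$ be affine, and put $v_\theta=T(\mathbf M(\theta)^{-1}b)$. For $g\sim\mathcal N(0,\mathbf I)$, define*

$$W=\sup_{\theta\in\Theta}\frac{\langle g,v_\theta\rangle^2}{\|v_\theta\|^2},\qquad\text{with }0/0=0.$$

*Then $\mathbb EW^k\le(8ek)^k$ for every integer $k\ge p\log(eqn/p)$.*

*Proof.* Let $X\subseteq\mathbb C^n$ be the Zariski closure of the image of the rational map $\theta\mapsto\mathbf M(\theta)^{-1}b$ on $\mathbb C^p$. It is irreducible, of some dimension $d\le p$. We claim that

$$\deg X\le q^d\binom nd.\tag{3}$$

This is clear if $d=0$. Otherwise, choose a point where the Jacobian has rank $d$, and restrict $\theta$ to an affine $d$-plane through that point on which the rank is still $d$. The restricted map is dominant onto $X$ and generically finite. Hence a generic system of $d$ affine equations in $u$ meets $X$ in $\deg X$ points, each with a finite nonempty fibre.

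Append these equations to $\mathbf M(\theta)u=b$. In the open set $\det\mathbf M(\theta)\ne0$, the resulting system has finitely many solutions, and at least $\deg X$ of them. By Theorem 3.1, their number is at most the coefficient of $\alpha^d\beta^n$ in $(q\alpha+\beta)^n\beta^d$. This proves (3).

Let $D$ be the dimension of the span of the tensors $v_\theta^{\otimes k}$, $\theta\in\Theta$. Each coordinate of $v_\theta^{\otimes k}$ is a polynomial of degree at most $k$ in the point $\mathbf M(\theta)^{-1}b\in X$. Since $d\le p\le\min(k,n/2)$, Theorem 3.2 gives

$$D\le q^d\binom nd\binom{k+d}d\le\Big(\frac{eqn}p\Big)^p4^k\le(4e)^k.$$

Take an orthonormal basis $E_1,\dots,E_D$ of this span. Its elements are symmetric tensors. Let $\chi=(g+\mathrm ig')/\sqrt2$, where $g'$ is an independent copy of $g$. For any unit vector $x=v_\theta/\|v_\theta\|$,

$$\langle g,x\rangle^{2k}\le2^k|\langle\chi^{\otimes k},x^{\otimes k}\rangle|^2\le2^k\sum_{j=1}^D|\langle\chi^{\otimes k},E_j\rangle|^2.$$

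The right-hand side does not depend on $\theta$. By Wick's formula for complex Gaussian vectors, each term of the sum has mean $k!$. Therefore $\mathbb EW^k\le2^kk!\,D\le(8ek)^k$. □

### 3.3. The regret is logarithmic

**Theorem 3.4.** *For every $f\in\mathbb R^N$, the estimator (2) satisfies*

$$\mathbb E\|\hat f-f\|^2\le\inf_{\theta\in\Theta}\mathcal R(\mathbf G_\theta,f)+Cp\log(eqN/p).$$

*Moreover, for each $\theta_*\in\Theta$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$\|\hat f-f\|^2\le\|\mathbf A_{\theta_*}y-f\|^2+C\big(p\log(eqN/p)+x\big).$$

*Proof.* Fix $\theta_*$ and write $\mathbf A_*,\mathbf R_*$ for the corresponding matrices. The matrix $\mathbf B_\theta=\mathbf A_\theta-\mathbf A_*=\mathbf R_*-\mathbf R_\theta$ is symmetric and has operator norm at most one.

We begin with the usual deterministic argument for $Q$-aggregation. Let $V(\mu)=\int\|\mathbf A_\theta y-\mathbf A_\mu y\|^2d\mu$. For every vector $h$,

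$$\int\|\mathbf A_\theta y-h\|^2d\mu=\|\mathbf A_\mu y-h\|^2+V(\mu).\tag{4}$$

In particular, $J(\mu)=\|y-\mathbf A_\mu y\|^2+V(\mu)/2+2\operatorname{tr}\mathbf A_\mu$.

Let $\delta_*$ be the point mass at $\theta_*$. All terms in the definition of $J$ except the first are affine in $\mu$, so

$$J(\hat\mu)-1\le J\Big(\frac{\hat\mu+\delta_*}2\Big)=\frac{J(\hat\mu)+J(\delta_*)}2-\frac18\|\hat f-\mathbf A_*y\|^2.$$

Thus $J(\hat\mu)\le J(\delta_*)-\|\hat f-\mathbf A_*y\|^2/4+2$. Substitute $y=f+\xi$, and use $V\ge0$ and (4) with $h=\mathbf A_*y$. This gives

$$\|\hat f-f\|^2-\|\mathbf A_*y-f\|^2\le2+\int Z_\theta\,d\hat\mu\le2+\sup_\theta Z_\theta,\tag{5}$$

where

$$Z_\theta=2\xi^T\mathbf B_\theta y-2\operatorname{tr}\mathbf B_\theta-\tfrac14\|\mathbf B_\theta y\|^2.$$

The process $Z_\theta$ is quadratic in the noise. We reduce it to a linear one by a symmetrization that retains a negative quadratic term, in the spirit of Liang et al. (2015).

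Let $\xi'$ be an independent copy of $\xi$, let $y'=f+\xi'$, and let $\mathbb E'$ denote expectation over $\xi'$. Omitting the index of $\mathbf B_\theta$, we have $\mathbb E'\xi'^T\mathbf By'=\operatorname{tr}\mathbf B$ and $\mathbb E'\|\mathbf By'\|^2=\|\mathbf Bf\|^2+\mathbb E'\|\mathbf B\xi'\|^2$. Hence

$$Z_\theta=\mathbb E'\Big[2(\xi^T\mathbf By-\xi'^T\mathbf By')+\tfrac18\big(\|\mathbf By'\|^2-\|\mathbf By\|^2\big)-\tfrac18\Delta_\theta\Big],\tag{6}$$

where $\Delta_\theta=\|\mathbf By\|^2+\|\mathbf Bf\|^2+\|\mathbf B\xi'\|^2$.

Put $w=(\xi-\xi')/2$, $\bar\xi=(\xi+\xi')/2$ and $z=f+\bar\xi$. Then $y=z+w$, $y'=z-w$, and $g=\sqrt2\,w$ is a standard Gaussian vector independent of $\bar\xi$. The first two terms inside (6) sum to $\langle w,v_\theta\rangle$, where

$$v_\theta=4\mathbf B(z+\bar\xi)-\tfrac12\mathbf B^2z.$$

Since $z+\bar\xi=y+\xi'$ and $z=(y+f+\xi')/2$,

$$\|v_\theta\|\le\tfrac{17}4\|\mathbf By\|+\tfrac{17}4\|\mathbf B\xi'\|+\tfrac14\|\mathbf Bf\|\le\sqrt{40\Delta_\theta}.$$

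Using $at-t^2/320\le80a^2$, we obtain

$$Z_\theta\le\mathbb E'\Big[\langle w,v_\theta\rangle-\frac{\|v_\theta\|^2}{320}\Big]\le40\,\mathbb E'W,\qquad W=\sup_\theta\frac{\langle g,v_\theta\rangle^2}{\|v_\theta\|^2}.\tag{7}$$

Now condition on $\bar\xi$. Let $a_0=4(z+\bar\xi)-\mathbf R_*z/2$, and let $(u_1,u_2)$ solve

$$(\mathbf I+\mathbf G_\theta)u_1=z,\qquad(\mathbf I+\mathbf G_\theta)u_2-u_1/2=a_0.$$

Then $v_\theta=\mathbf R_*(a_0+u_1/2)-u_2$, so Lemma 3.3 applies with $n=2N$. By (7) and Jensen's inequality,

$$\mathbb E\big(\sup_\theta Z_\theta\big)_+^k\le(320ek)^k\qquad\text{for all integers }k\ge p\log(2eqN/p).$$

Together with (5), the smallest such $k$ gives the bound in expectation. Markov's inequality with $k=\lceil p\log(2eqN/p)+x\rceil$ gives the bound in probability. □

## 4. The logarithm is necessary

Counting parameters suggests a price of order $m^2$ for the whole cone. However, when two outputs are observed at different inputs, their correlation alone can select among a number of unrelated predictions proportional to the sample size.

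### 4.1. A block with two outputs

Fix outputs $s\ne t$ and an integer $M\ge2$. A *block* consists of $3M$ inputs, each with one observed output. The first $2M$ are *anchors*: output $s$ is observed at the first $M$ and output $t$ at the next $M$. The last $M$ are *probes*, where output $s$ is observed.

**Lemma 4.1.** *Let $a>0$ and let $\rho_1,\dots,\rho_M\in(0,1)$ be distinct. There exist $h\in\mathbb R^{2M}$ and matrices $\mathbf K_\varepsilon\in\mathbb S_+^{3M}$, $\varepsilon>0$, with the following property. If $\mathbf L_{ss}=\mathbf L_{tt}=1$ and $\mathbf L_{st}=\rho_j$, then as $\varepsilon\to0$, uniformly in $\zeta\in\mathbb R^{2M}$,*

$$\mathcal R\big(\mathbf G_{\mathbf L},(\varepsilon^{-2}h+\zeta,\ ae_j)\big)=2M+O(\varepsilon)(1+\|\zeta\|^2).$$

*Proof.* Let $\mathbf D$ be diagonal with distinct entries $d_1,\dots,d_M\in(0,1)$, and set

$$\mathbf P_\rho=\begin{pmatrix}\mathbf I&\rho\mathbf D\\\rho\mathbf D&\mathbf I\end{pmatrix},\qquad h=\begin{pmatrix}\mathbf 1\\0\end{pmatrix}.$$

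The first $M$ entries of $\mathbf P_\rho^{-1}h$ are $1/(1-\rho^2d_i^2)$. The matrix with entries $1/(1-\rho_j^2d_i^2)$ is a Cauchy matrix with rescaled rows, so it is invertible. Hence there is an $M\times2M$ matrix $\mathbf B$, with its last $M$ columns zero, such that

$$\mathbf B\mathbf P_{\rho_j}^{-1}h=ae_j,\qquad j=1,\dots,M.\tag{8}$$

Define

$$\mathbf K_\varepsilon=\begin{pmatrix}\varepsilon^{-3}\mathbf P_1&\varepsilon^{-1}\mathbf B^T\\\varepsilon^{-1}\mathbf B&\varepsilon\,\mathbf B\mathbf P_1^{-1}\mathbf B^T\end{pmatrix}.$$

Its first diagonal block is positive definite and has zero Schur complement, so $\mathbf K_\varepsilon\in\mathbb S_+^{3M}$. The matrix $\mathbf B$ couples only observations of output $s$. Therefore $\mathbf G_{\mathbf L}$ is obtained by replacing the first diagonal block by $\varepsilon^{-3}\mathbf P_{\rho_j}$. Block inversion gives

$$(\mathbf I+\mathbf G_{\mathbf L})^{-1}=\begin{pmatrix}O(\varepsilon^3)&O(\varepsilon^2)\\-\varepsilon^2\mathbf B\mathbf P_{\rho_j}^{-1}+O(\varepsilon^3)&\mathbf I+O(\varepsilon)\end{pmatrix}.$$

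By (8), the bias vector in (1) has norm $O(\varepsilon)(1+\|\zeta\|)$. The variance term is $2M+O(\varepsilon)$. □

### 4.2. The minimax rate

**Theorem 4.2.** *For all $2\le r\le m$ and $N\ge6$,*

$$c\,\phi(mr,N)\le\sup_{\ell,\ \mathbf K,\ |\Omega|=N}\mathcal P\big(\mathcal G_r(\mathbf K,\Omega)\big)\le C\,\phi(mr,N).$$

*Proof.* For the upper bound, write $\mathbf L=\mathbf U\mathbf U^T$ with $\mathbf U\in\mathbb R^{m\times r}$, and apply Theorem 3.4 with $q=2$. If $mr>N$, use $\hat f=y$.

For the lower bound, let $b=\min(r-1,\lfloor m/2\rfloor)$. The number of pairs $(s,t)$ with $s\le b<t$ is $b(m-b)$, which lies in $[mr/6,mr]$. Select $\nu$ of these pairs, where

$$\nu=\min\big(b(m-b),\lfloor N/6\rfloor\big),\qquad M=\lfloor N/(3\nu)\rfloor\ge2.$$

Give each selected pair a block from Lemma 4.1, with $a^2=\frac12\log M$ and all $\rho_j\le1/m$. Set the input kernel to zero between blocks. Any remaining observations have zero kernel and zero signal.

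In each block, independently draw $j$ uniformly from $\{1,\dots,M\}$ and $\zeta\sim\mathcal N(0,\tau^2\mathbf I)$, and use the signal of Lemma 4.1. Let $\rho_{st}$ be the value $\rho_j$ drawn for the pair $(s,t)$, or zero if the pair was not selected. The vectors

$$u_s=e_s\quad(s\le b),\qquad u_t=\sum_{s\le b}\rho_{st}e_s+\Big(1-\sum_{s\le b}\rho_{st}^2\Big)^{1/2}e_{b+1}\quad(t>b)$$

have a Gram matrix $\mathbf L$ of rank at most $r$, with unit diagonal and all the required correlations. Thus the prior mean of the best risk is at most $2M\nu+O(\varepsilon)$.

We now bound the Bayes risk of an arbitrary estimator. The posterior factorizes, and each anchor contributes $\tau^2/(1+\tau^2)$. The probes of a block form the classical problem of locating one spike. If $w_1,\dots,w_M$ are the posterior probabilities of its position, they contribute $a^2(1-\mathbb E\sum_jw_j^2)$. A change of measure and the Cauchy–Schwarz inequality give

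$$\mathbb E\sum_jw_j^2\le\mathbb E\max_jw_j=\frac1M\,\mathbb E\max_je^{a\xi_j-a^2/2}\le\frac{\sqrt{Me^{a^2}}}M=M^{-1/4}.$$

The contribution of the probes is therefore at least $\frac12(1-2^{-1/4})\log M\ge(\log M)/13$.

Letting $\varepsilon\to0$ and then $\tau\to\infty$ shows that the supremum of the price is at least $\nu(\log M)/13$. Finally, let $p=\min(mr,N)$. Then $p/12\le\nu\le p$ and $M\ge N/(6p)$, so $\log(eN/p)\le\log(6eM)\le6\log M$. The lower bound follows. □

The same construction determines the price of tuning several regularization parameters.

**Corollary 4.3.** *For $p\ge2$ and $N\ge6$, the supremum over $\mathbf K_1,\dots,\mathbf K_p\in\mathbb S_+^N$ of the price of $\{\sum_j\theta_j\mathbf K_j:\theta_j\ge0\}$ lies between $c\,\phi(p,N)$ and $C\,\phi(p,N)$.*

*Proof.* The upper bound follows from Theorem 3.4 with $q=1$, or from $\hat f=y$. The Gram matrix of a block with correlation $\rho$ is a convex combination of its values at $\rho=0$ and $\rho=1$, both of which are positive semidefinite. Assign these two matrices to each of $\min(\lfloor p/2\rfloor,\lfloor N/6\rfloor)$ blocks, set the unused $\mathbf K_j$ to zero, and repeat the preceding proof. □

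In particular, ridge regression with two separately penalized groups of features has worst-case price of order $\log N$. The constant regret of Bellec & Yang (2020) does not extend to this case.

## 5. Efficient methods cannot compete

We now show that a pattern can describe a program, and an output kernel can store a secret key on which that program is run. Deriving hardness of learning from cryptography goes back to Kearns & Valiant (1994). Representing a branching program by linear dependencies is the idea behind span programs (Karchmer & Wigderson, 1993).

Fix any sequence of nonsingular input kernel matrices $\mathbf K$, one for each $\ell$, whose entries can be computed in polynomial time. Examples are the identity and the Gaussian kernel on the points $1,\dots,\ell$.

An estimator is *efficient* if it is a randomized algorithm that runs in time polynomial in $m$ and $N$. It receives $m,\mathbf K,\Omega,y$, with real numbers rounded to polynomially many digits. The random variables below can be sampled to that precision with negligible error.

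### 5.1. Branching programs

A *branching program* $\psi$ on $n$ variables has nodes $1,\dots,S$, with $S\ge3$. The last two are sinks, labelled $+1$ and $-1$. Every other node $v$ carries an instruction $(v,i,v_0,v_1)$, with $i\le n$ and $v_0,v_1>v$. Given a key $\kappa\in\{0,1\}^n$, the computation starts at node $1$ and moves from $v$ to $v_{\kappa_i}$. The value $\psi(\kappa)$ is the label of the sink reached.

**Definition 5.1** (Hard family)**.** *Let $S(n)$ and $\ell(n)$ be polynomially bounded, with $\ell(n)\to\infty$. For each $n$, let $\psi_1,\dots,\psi_\ell$ be i.i.d. programs with $S$ nodes, and let $\kappa$ be an independent random key. The family is hard if every randomized polynomial-time test distinguishes $(\psi_j,\psi_j(\kappa))_{j\le\ell}$ from $(\psi_j,b_j)_{j\le\ell}$, where the $b_j$ are independent uniform signs, with advantage at most $1/3$ for all large $n$.*

The advantage is the difference between the two acceptance probabilities. Either of the following standard assumptions provides hard families.

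**Assumption A.** There is a pseudorandom function computed by efficiently constructible Boolean formulas of polynomial size.

This follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers (Naor & Reingold, 2004). Fixing a random argument in the formula gives a branching program in the key. The resulting family has polynomial size $S$, and for every polynomial $\ell$ the advantage of every efficient test tends to zero.

**Assumption B.** For every $s>1$, there is a predicate of constant arity whose values on $n^s$ public random tuples of positions of a uniform key cannot be distinguished from random bits in polynomial time with advantage above $1/3$.

This is the generator of Goldreich (2000), in the form used by Daniely & Vardi (2021). Writing the predicate as a decision tree gives a hard family with $\ell=n^s$ and constant $S$.

### 5.2. Estimating the observed outputs

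**Theorem 5.2.** *Suppose that a hard family exists, and fix an efficient estimator. For all large $n$, there is a problem with $\ell$ inputs, $m=nS^3$ outputs, $S+1$ observed outputs per input and $\|f\|_\infty\le500S$, on which the regret against $\mathcal G_S(\mathbf K,\Omega)$ exceeds*

$$\frac\ell{100}=\frac N{100(S+1)}.$$

*Proof.* Create one output for each possible instruction, one for each sink, and one *target* output. There are at most $nS^3$ of these, and we add unused outputs to reach $m$.

Given programs $\psi_1,\dots,\psi_\ell$, observe at input $j$ the instructions of $\psi_j$, the two sinks and the target. Index the first $S$ of these observations by the nodes $v$, and the target by $0$. The pattern does not depend on the key.

Let $\varepsilon=1/(400S)$. For a key $\kappa$, define $\mathbf U_\kappa\in\mathbb R^{m\times S}$ by the following rows, with unused outputs set to zero:

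| Output | Row of $\mathbf U_\kappa$ |
|---|---|
| instruction $(v,i,v_0,v_1)$ | $e_v-e_{v_{\kappa_i}}$ |
| sink $v$ | $e_v$ |
| target | $\varepsilon e_1$ |

Take $\mathbf L=\Lambda\mathbf U_\kappa\mathbf U_\kappa^T$ with $\Lambda>0$. Since $\mathbf K$ is nonsingular, the range of $\mathbf G_{\mathbf L}$ consists of the restrictions to $\Omega$ of the matrices $\mathbf Z\mathbf U_\kappa^T$, $\mathbf Z\in\mathbb R^{\ell\times S}$.

At input $j$, the rows associated with the nodes form a triangular matrix with unit diagonal. Let $\Gamma_j$ be the computation path of $\psi_j$ on $\kappa$, including its sink. The rows along $\Gamma_j$ telescope to $e_1$. Hence the range is the $\ell S$-dimensional space

$$\mathcal V=\Big\{h\in\mathbb R^\Omega:\ h_{j0}=\varepsilon\sum_{v\in\Gamma_j}h_{jv}\ \text{ for all }j\Big\}.\tag{9}$$

As $\Lambda\to\infty$, the matrix $\mathbf I-(\mathbf I+\mathbf G_{\mathbf L})^{-1}$ tends to the orthogonal projection onto $\mathcal V$. By (1), for every $f$,

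$$\inf_{\mathbf G\in\mathcal G_S}\mathcal R(\mathbf G,f)\le\ell S+\sum_j\Big(f_{j0}-\varepsilon\sum_{v\in\Gamma_j}f_{jv}\Big)^2.\tag{10}$$

We next choose signals that force every estimator to spend almost $\ell S$ on the node observations. Let $\tau^2=1000S$, and draw the $\zeta_{jv}$ independently from the density $\tau^{-1}\cos^2(\pi x/(2\tau))$ on $[-\tau,\tau]$. Given signs $b_1,\dots,b_\ell$, set

$$f_{j0}=b_j,\qquad f_{jv}=\begin{cases}\zeta_{jv}\pm1/\varepsilon,&v\text{ is the sink labelled }\pm1,\\\zeta_{jv},&\text{otherwise.}\end{cases}\tag{11}$$

Then $\|f\|_\infty\le400S+\tau\le500S$.

The density has Fisher information $\pi^2/\tau^2$. The van Trees inequality (Gill & Levit, 1995) states that the Bayes risk for a mean with this prior, observed in unit Gaussian noise, is at least $1/(1+\pi^2/\tau^2)$. All other observations are independent of $\zeta_{jv}$. For any fixed programs and signs, every estimator therefore satisfies

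$$\mathbb E\sum_j\sum_{v=1}^S(\hat f_{jv}-f_{jv})^2\ge\ell S(1-\pi^2/\tau^2)\ge\ell(S-0.01).\tag{12}$$

Suppose that the theorem fails for infinitely many $n$. Consider the following test. Given $(\psi_j,b_j)_j$, it builds the pattern, samples $f$ as in (11), adds noise and runs the estimator. It accepts if $\operatorname{sign}\hat f_{j0}\ne b_j$ for fewer than $0.15\ell$ indices, with $\operatorname{sign}0=1$. The test runs in polynomial time and does not use the key.

First let $b_j=\psi_j(\kappa)$. The $j$-th square in (10) is then $\varepsilon^2(\sum_{v\in\Gamma_j}\zeta_{jv})^2$, whose mean is at most $\varepsilon^2S\tau^2<0.01$. The assumed regret bound makes the total expected error at most $\ell(S+0.02)$. Subtracting (12) leaves

$$\mathbb E\sum_j(\hat f_{j0}-b_j)^2\le0.03\,\ell.$$

Each wrong sign contributes at least one. By Markov's inequality, the test accepts with probability at least $0.8$.

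Now let the $b_j$ be uniform and independent. Conditionally on the programs, on $y$ and on the coins of the estimator, the $b_j$ remain independent. Any guess of $b_j$ is then wrong with probability at least $1/(1+e^{2|y_{j0}|})$. These lower bounds are i.i.d., with mean $\mathbb P(\mathcal N(0,1)>1)>0.158$. Chebyshev's inequality, applied to their sum and then conditionally to the number of errors, shows that the test accepts with probability $O(1/\ell)$.

The advantage is thus at least $0.8-o(1)$ for infinitely many $n$, which contradicts Definition 5.1. □

**Corollary 5.3.** *Under Assumption A, for any $\gamma>0$, no efficient estimator has regret at most $\mathrm{poly}(m)N^{1-\gamma}$ against $\mathcal G_m(\mathbf K,\Omega)$ for all patterns and signals.*

*Under Assumption B, for every $s>1$ there is $c_s>0$ such that every efficient estimator has regret at least $c_sN$ on some problems with $N\ge m^s$ and $m\to\infty$. This holds even when the rank of the competing kernels, the number of observations per input and $\|f\|_\infty$ are bounded in terms of $s$ alone.*

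*Proof.* Under Assumption A, the regret in Theorem 5.2 exceeds $N/(100m)$, and $\ell$ can be an arbitrarily large polynomial in $n$ without changing $m$. Under Assumption B, take $\ell=n^{\lceil s\rceil+1}$. Then $S$ is constant and $m=O(n)$. □

On the same problems, the estimator (2) has regret $O(m^2\log N)$.

### 5.3. Predicting a missing output

For unobserved entries, the gap becomes as large as possible.

**Theorem 5.4.** *Under Assumption A, for any polynomial $\ell\ge n^2$ there are random problems with $\ell$ inputs, $m=\mathrm{poly}(n)$ outputs and a missing entry of value $\pm1$, with the following properties as $n\to\infty$. The polynomial $m$ does not depend on $\ell$.*

1. *Regularized least squares, with an output kernel selected from the data by exhaustive search, predicts that entry with mean squared error $o(1)$.*
2. *Every efficient predictor has mean squared error at least $1-o(1)$.*

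*Proof.* Pad the programs so that $S\ge n$. Use the preceding construction with $\zeta=0$ and $b_j=\psi_j(\kappa)$, and delete the target observation at input $\ell$.

Choose $\hat\kappa$ to minimize $\sum_{j<\ell}(y_{j0}-\psi_j(\hat\kappa))^2$. A key that disagrees with $\kappa$ on $d$ of these programs does at least as well as $\kappa$ with probability at most $e^{-d/2}$. If its disagreement probability on a random program is at least $\delta$, averaging bounds this probability by

$$\big(1-\delta(1-e^{-1/2})\big)^{\ell-1}\le e^{-\delta(\ell-1)/3}.$$

A union bound over the $2^n$ keys, with $\delta=n^{-1/2}$, gives $\mathbb P(\psi_\ell(\hat\kappa)\ne b_\ell)\to0$.

Take $\mathbf L=\Lambda\mathbf U_{\hat\kappa}\mathbf U_{\hat\kappa}^T$. The predictions are $\mathbf Z\mathbf U_{\hat\kappa}^T$, where $\mathbf Z$ minimizes the squared error on $\Omega$ plus $\Lambda^{-1}\operatorname{tr}(\mathbf Z^T\mathbf K^{-1}\mathbf Z)$. As $\Lambda\to\infty$, $\mathbf Z$ tends to the unique least squares solution, which interpolates the $S$ observations at input $\ell$.

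By the telescoping identity behind (9), the predicted target tends to $\psi_\ell(\hat\kappa)$ plus noise of variance at most $\varepsilon^2S=o(1)$. For each $n$ there are finitely many keys and patterns, so a sufficiently large $\Lambda$ proves the first claim.

For the second claim, suppose that an efficient predictor $\hat b$ has error at most $1-\eta$ for infinitely many $n$, with $\eta>0$ fixed. Clipping $\hat b$ to $[-1,1]$ does not increase the error, and then $\mathbb E\,\hat bb_\ell\ge\eta/2$. Consider the test that simulates the data and accepts with probability $(1+\hat bb_\ell)/2$. It accepts with probability $1/2$ on uniform signs, and with probability at least $1/2+\eta/4$ on the true values. This contradicts Assumption A. □

## 6. Conclusions

We determined the worst-case price of learning an output kernel in Gaussian fixed-design regression with arbitrary observation patterns. For kernels of rank at most $r$, with $r\ge2$ and $N\ge\max(mr,6)$, it is of order $mr\log(eN/(mr))$. Under standard cryptographic assumptions, no polynomial-time method comes close to this price on all patterns. The barrier cannot be removed by changing the penalty, using a convex relaxation, or allowing predictors outside the kernel family.

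Both lower bounds are worst-case results. The statistical one uses badly conditioned input kernels and very large signals. The computational one uses bounded or polynomially bounded signals, but its patterns carry information about the signal. Neither applies to complete outputs or to outputs missing completely at random. We also leave open whether an efficient method can come within a large constant factor of the best risk on the observed entries.
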